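# A RANDOM PARAMETRIC VECTOR HALVES THE PIVOT EXPONENT OF PORTFOLIO SELECTION IN FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang showed that parametric principal pivoting solves a strictly convex quadratic program with a feasible origin by finitely many 1 × 1 pivots. We determine exactly when 1 × 1 pivots suffice for a semidefinite Hessian, allowing arbitrary degeneracy, and then bound their number. Suppose there are n nonnegative variables and m further constraints, and the Hessian is a positive diagonal matrix plus a positive semidefinite matrix of rank at most k. For fixed r = k + m + 1, a random parametric vector whose components are switched off by a ratio test gives an expected $n^{\lfloor r/2\rfloor+2}(\log n)^{O(1)}$ pivots on every instance, whatever the magnitudes of the data. For m = 0, the original vector can require order $n^r$ pivots. For m = 0 and k ≥ 3, our method has a worst case of $\Omega(n^{\lfloor r/2\rfloor-2})$ expected pivots, as does any single positive parametric vector chosen from the Hessian alone.

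---

Consider the parametric linear complementarity problem

$$
\begin{pmatrix}u\\ v\end{pmatrix}=\begin{pmatrix}q\\ b\end{pmatrix}+\lambda\begin{pmatrix}s\\ 0\end{pmatrix}+\begin{pmatrix}F&A^T\\ -A&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}\ge 0,\qquad \begin{pmatrix}x\\ y\end{pmatrix}\ge0,\qquad u^Tx=v^Ty=0, \tag{1}
$$

where F is a symmetric positive semidefinite matrix of order n, A is m by n, and b ≥ 0. These are the optimality conditions for minimizing $\frac12x^TFx+(q+\lambda s)^Tx$ subject to Ax ≤ b and x ≥ 0. Pang [14] reduced the first stage of portfolio selection with a risk-free asset to the case λ = 0, b = 0. There F is the covariance matrix and −q is the vector of expected excess returns.

The main theorem of [14] takes F positive definite and s = e, the vector of ones. It asserts that λ can be brought to zero by finitely many pivots on positive diagonal entries. It does not bound their number, and for general F parametric pivoting can take exponentially many steps (Fathi [5]; Gärtner, Jaggi and Maria [6]). The covariance matrices of most interest, however, come from a *k-factor model*:

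$$F=\Sigma+LL^T,\qquad \Sigma\text{ diagonal and positive definite},\qquad L\in\mathbb R^{n\times k}. \tag{2}$$

Put **r = k + m + 1**. Under (2), the set of assets held is determined by a cell in an arrangement of n hyperplanes in dimension r. For fixed r, this gives the elementary bound of $O(n^r)$ pivots on nondegenerate problems.

We know of no earlier bound for this method that has a smaller exponent and holds for all data of the form (2). Pang and Chandrasekaran [15] obtain n pivots from a well-chosen parametric vector, but only for special classes of matrices. The bounds of Han, Zhang and Pang [7] for Dantzig's method involve quantities derived from the entries. The smoothed bound of Li and Singer [10] for the related lasso path requires a randomly perturbed matrix. Megiddo and Tamir [12] solve problems with fixed r in linear time by multidimensional search. Their method does not pivot, and our concern is the length of the pivoting path.

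We show that randomizing the parametric vector, and switching off its components at suitable moments, lowers the exponent from r to ⌊r/2⌋ + 2, apart from logarithms. This is a gain for every r ≥ 5. With twenty factors and m = 0, for example, the exponent falls from 21 to 12. The problem itself is not perturbed, its solution is found exactly, and all pivots remain diagonal.

Section 1 extends the qualitative part of Pang's theorem. Section 2 gives the algorithm and the pivot bound, which is proved in the Appendix. Section 3 shows, for m = 0, that the vector e does have exponent r, and that the new exponent is correct up to an additive constant.

## 1. THE DIAGONAL PIVOT PROPERTY

A *run* of the parametric algorithm starts from a complementary basis that is feasible at some λ > 0. It lowers λ for as long as the basis stays feasible, and stops if λ reaches zero. Otherwise some basic variable equals zero and has a positive entry in the parametric column. The run takes the least such index, pivots on the diagonal entry of that row, and continues. If s > 0, a run can start from x = 0, y = 0 and a large λ.

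**Theorem 1.** *Let F be symmetric and positive semidefinite.*

(a) *If s lies in the range of F, then every pivot entry of a run is positive and no basis occurs twice. Hence the run reaches λ = 0. No nondegeneracy assumption is needed.*

(b) *If s > 0 lies outside the range of F, then for every A there are q and b > 0 for which the run from x = 0, y = 0 meets a zero diagonal entry.*

**Remark.** Degeneracy cannot be ignored in the portfolio problem, since b = 0. Least-index rules go back to Murty [13] and Chang and Cottle [3], and our argument against cycling is the standard one (see also Klafszky and Terlaky [9]). Schmelzer [16] recently proved termination of the least-index critical line algorithm for a positive definite covariance matrix and linearly independent active constraints. For problem (1), part (a) replaces the first assumption by the range condition and drops the second.

**Proof of the theorem.** Write w = (u, v) and z = (x, y), and let M be the matrix in (1). Suppose that row j is selected. Let (Δw, Δz) be the change caused by raising the nonbasic member of pair j by one unit. Then Δw = MΔz, and every other pair has a member that does not change. The diagonal entry in row j is therefore

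$$\Delta z^T\Delta w=\Delta x^TF\Delta x\ge0 .$$

Suppose that it is zero and that s is in the range of F. Then FΔx = 0, so $s^T\Delta x=0$ and $(M+M^T)\Delta z=0$. Let $(\dot w,\dot z)$ be the derivative of the basic solution with respect to λ. The parametric entry in row j equals

$$\Delta z^T\dot w+\dot z^T\Delta w=s^T\Delta x+\dot z^T(M+M^T)\Delta z=0 .$$

This contradicts the selection of row j.

A basis is infeasible below the value of λ at which it is left. Thus a repetition can only come from a cycle at one value of λ, during which the basic solution is constant. Let j be the largest index pivoted on in the cycle. Let (w′, z′) and (w″, z″) be the values of $-(\dot w,\dot z)$ at steps where $w_j$ and $z_j$, respectively, leave the basis. Consider the products $(z_i'-z_i'')(w_i'-w_i'')$.

- If i is never pivoted on in the cycle, the product is zero.
- If i < j is pivoted on, all four numbers are nonnegative by the least-index rule. By complementarity the product is at most zero.
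- If i = j, the product is $-z_j''w_j'<0$.

The products sum to $(z'-z'')^TM(z'-z'')\ge0$, a contradiction. This proves (a).

For (b), choose $x^1,x^2>0$ with $Fx^1=Fx^2$ and $s^Tx^1<s^Tx^2$. Take b > 0 large enough that both are feasible, and put $q=-s-Fx^1$. Both points are optimal at λ = 1. Comparing objective values shows that every optimal x has $s^Tx\le s^Tx^1$ when λ > 1, and $s^Tx\ge s^Tx^2$ when λ < 1. If all pivot entries were positive, the run would terminate by the preceding argument and trace a continuous path of optimal solutions from x = 0. This is impossible. ∎

## 2. THE RANDOMIZED PARAMETRIC APPROACH

Assume (2). Replacing x by $\Sigma^{1/2}x$ and u by $\Sigma^{-1/2}u$, we may suppose in this section and the Appendix that **Σ = I**. We draw s uniformly from $[1,2]^n$. In the original units, each component of the parametric vector is the asset's specific standard deviation times an independent uniform number.

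For $N\subseteq\{1,\dots,n\}$, let $s^N$ agree with s on N and vanish elsewhere.

**Algorithm for solving problem (1) at λ = 0.**

*Step 0 (Initialization).* Draw s and set N = {1, …, n}. Choose λ > 0 with q + λs ≥ 0, and take the basis in which u and v are basic.

*Step 1 (Descent).* From the current basis, perform a run with linear term $q+\lambda s^N$. If $x_j\ge3\sqrt n\,\lambda$ for some j ∈ N while λ > 0, interrupt the run at once and go to Step 2. If λ reaches zero, terminate.

*Step 2 (Release).* Remove j from N and keep λ fixed. Lower the j-th linear coefficient from $q_j+\lambda s_j$ to $q_j$, using a run whose parametric vector is the j-th unit vector. Return to Step 1.

The test in Step 1 is one more ratio test. As in [14], only the basic index set and the constant and parametric columns are needed. The test identifies a variable that will stay positive, in the manner of Tardos's proximity argument [17].

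**Theorem 2.** *Let F have the form (2), let q and A be arbitrary, and let b ≥ 0 and n ≥ 2. Put*

$$Q=n^{\lfloor r/2\rfloor}(\log n)^{\lceil r/2\rceil}.$$

(a) *The algorithm solves (1) at λ = 0 by pivots on positive diagonal entries. Their number is $O(n^2Q)$.*

(b) *If the test and Step 2 are omitted, so that there is a single run, the largest number of pivots in any interval [λ, 2λ] is $O(n^{3/2}Q)$. If the original data F, Σ, A, q, b are rational with total binary length $\mathcal L$, the whole run takes $O(\mathcal L\,n^{3/2}Q)$ pivots.*

*Each bound holds in expectation and with probability at least $1-n^{-r}$. The implied constants depend only on r.*

The proof rests on two facts. First, the random vector ensures that, everywhere on the path, only O(log n) basic variables with indices in N are very small relative to λ. Second, x moves slowly. The path therefore splits into few portions, in each of which all bases nearly agree, and an arrangement has only O(Q) cells that nearly agree with a given one.

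Random shifts have also been used to bound simplex paths, by Kelner and Spielman [8] and by Bach, Black, Huiberts and Kafer [2]. Their bounds depend on the bit length or on the geometry of the feasible region. The bound in (a) depends only on n and r.

**Remark.** The theorem is useful when m is small. It gives nothing for the model in Section 3 of [14], where every asset has an upper bound and m = n. We also do not know whether the factor $\mathcal L$ in (b) can be replaced by a fixed power of n.

## 3. LOWER BOUNDS

In this section m = 0, so r = k + 1, and Σ is not normalized. Call a basis *strict* at λ if all its basic variables are positive there. Since F is positive definite, the solution is unique, so a run that passes through λ visits that basis.

Strictness survives small changes in the data, because a basis matrix is nonsingular. An instance can also be padded with assets that have zero loadings and $q_i=1$, since these never enter.

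The following proposition serves only as a benchmark. It uses the familiar device of composing zigzag functions (see, for example, Telgarsky [18]).

**Proposition.** *For n ≥ r, there is an instance of the form (2) with m = 0 on which the run with s = e visits at least $\lfloor n/r\rfloor^r$ bases while 1 < λ < 2.*

**Proof.** Let p = ⌊n/r⌋ and $\tau_i=1+(i-1)/p$. Choose $\gamma\in\mathbb R^p$ so that the function $\zeta\mapsto\sum_{i=1}^p\gamma_i(\zeta-\tau_i)_+$ takes the values 0, 3, 0, 3, … at $\tau_1,\dots,\tau_{p+1}$.

For j = 0, …, k we construct an instance with j factors and (j + 1)p assets, together with a vector c and $p^{j+1}$ bases. Each of these bases will be strict at two values of λ in (1, 2), with $c^Tx<1$ at one and $c^Tx>2$ at the other.

For j = 0, take F = I, $q_i=\tau_i-3$ and c = γ. Then $x_i=(3-\lambda-\tau_i)_+$, and the claim holds.

Given such an instance, add p assets with $\Sigma_{ii}=\varepsilon^{-5}$, $q_i=\tau_i/\varepsilon$ and zero loadings on the old factors. Add one factor, with loadings εc on the old assets and $-\varepsilon^{-2}$ on the new ones. Write the new variables as $\varepsilon^4\xi_i$ and multiply their rows by ε. As ε → 0, the old rows tend to their previous form and the new rows tend to $\tau_i+\xi_i-c^Tx$.

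The limit system is block triangular, with $\xi_i=(c^Tx-\tau_i)_+$. Each old basis therefore gives p bases, and each of these is strict at a point where $\gamma^T\xi<1$ and at one where $\gamma^T\xi>2$. These finitely many strict inequalities persist for small ε > 0, which completes the induction. ∎

We next show that a single parametric vector cannot do much better than Theorem 2, even if it is tailored to F.

**Theorem 3.** *Fix k ≥ 3 and let m = 0. For every large n there is a matrix F of the form (2) with the following properties.*

(a) *For every probability distribution on positive vectors s, there is a q for which the run takes $\Omega(n^{\lfloor r/2\rfloor-2})$ pivots in expectation. This remains true if we count only the largest number of pivots in an interval [λ, 2λ].*

(b) *For some q, the algorithm of Section 2 takes $\Omega(n^{\lfloor r/2\rfloor-2})$ pivots in expectation.*

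**Proof.** Let d = k − 1. Amenta and Ziegler [1] proved that, for fixed d, a simple d-polytope with at most ν facets can have a planar projection with $\Omega(\nu^{\lfloor d/2\rfloor})$ vertices. (Polytopes with large projections were applied to quadratic paths in [6].) Take such a polytope $\{\xi: a_i^T\xi\ge\alpha_i,\ i=1,\dots,\nu\}$ with ν ≤ n/4, whose image under $\xi\mapsto(g^T\xi,c^T\xi)$ has $\Omega(n^{\lfloor d/2\rfloor})$ vertices.

A small perturbation makes g and c generic without losing vertices. Every edge of the image then comes from an edge of the polytope, which we identify with its set E of d − 1 tight constraints. After changing the signs of g and c if necessary, there are $K=\Omega(n^{\lfloor d/2\rfloor})$ such edges for which

$$c=\gamma g+\sum_{i\in E}\pi_ia_i,\qquad \gamma>0,\quad\pi_i>0, \tag{3}$$

with g and the $a_i$, i ∈ E, linearly independent. Pick $\xi^E$ in the relative interior of each of these edges and put $\theta_E=g^T\xi^E$. Fix θ so large that the numbers $\theta-\theta_E$ are positive and within a factor two of each other.

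*The matrix.* Embed two copies of $\mathbb R^d$ isometrically as linear hyperplanes of $\mathbb R^k$, so that no facet normal of either copy lies in the other hyperplane. For each facet normal a of either copy, create a pair of assets with loading vectors a and −a + εg, where g is taken from the *other* copy. Let Σ = σI. The constants R (used below), ε and σ will be fixed in that order.

*The linear terms.* We define one vector q for each of the 2ν pairs. Label the members of the chosen pair + and −, with loadings a and −a + εg. Let $a_i$, g and c refer to the other copy. Write $L^Tx=Rc+\zeta$. Choose q so that, when σ = 0, the rows of the assets with loadings $a_i$ and the rows of the chosen pair read

$$u_i=a_i^T\zeta-\alpha_i+\lambda s_i,\qquad u_+=a^T\zeta+\lambda s_+,\qquad u_-=(-a+\varepsilon g)^T\zeta-\varepsilon\theta+\lambda s_- .$$

Give all remaining components of q a large positive value.

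*The bases.* Scale s so that its largest component on the 4ν assets is 1, and use the q of a pair in which this value occurs. Then $1\le s_++s_-\le2$. Put

$$\lambda_E=\varepsilon(\theta-\theta_E)/(s_++s_-).$$

At σ = 0, the basis E ∪ {+, −} is nonsingular, because its k loading vectors are independent. At $\lambda_E$ its equations are

$$a_i^T\zeta=\alpha_i-\lambda_Es_i\ \ (i\in E),\qquad a^T\zeta=-\lambda_Es_+,\qquad g^T\zeta=\theta_E .$$

Hence $\zeta=\zeta^E+O(\varepsilon)$, uniformly in s and R, where $\zeta^E$ is a fixed vector whose orthogonal projection on the copy is $\xi^E$. The rows of the other facets are therefore positive for small ε. Moreover,

$$Rc+\zeta=\sum_{i\in E}x_ia_i+(x_+-x_-)a+\varepsilon x_-g .$$

By (3), $x_i=R\pi_i+O(1)$, $\varepsilon x_-=R\gamma+O(1)$ and $x_+-x_-=O(1)$. So the basis is strict at $\lambda_E$ once R is large, ε is small and the remaining components of q are large.

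All of this holds on the compact set $0\le s\le e$, $s_++s_-\ge1$. It therefore persists for one small σ > 0, uniformly in s, E and the pair.

Thus every s > 0 leads, for at least one of the 2ν vectors q, through K bases within an interval [λ, 2λ]. For random s, some fixed q has this property with probability at least 1/n. Since ⌊d/2⌋ − 1 = ⌊r/2⌋ − 2, part (a) follows.

For (b), the scaled vector used by the algorithm has $s_i\ge1/2$, and a release requires $\sigma x_j\ge\lambda$ in the present units. Let $\lambda_*=\min_E\lambda_E$, which is bounded below independently of s and σ. The quantity $s^Tx$ is nonincreasing in λ, and its value at $\lambda_*$ stays bounded as σ → 0. For small σ, then, no release occurs while $\lambda\ge\lambda_*$, and the argument for (a) applies. ∎

## APPENDIX

We prove Theorem 2. Recall that Σ = I. Norms are Euclidean, and implied constants depend only on r.

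The algorithm consists of at most 2n + 1 runs. Theorem 1(a) applies to each of them, so only the number of pivots is at issue. Put

$$t=r+\lceil2r\log_2n\rceil,\qquad \eta=\frac{t}{12(r+1)n}.$$

We may assume t ≤ n, since otherwise n is bounded in terms of r.

Let $W\subseteq\mathbb R^n$ be spanned by q, the columns of L and the rows of A. It has dimension at most r and does not depend on s. Almost surely, s is in *general position*: whenever some ω ∈ W agrees with s on a set of coordinates, those coordinates are linearly independent functions on W. Indeed, failure would place a subvector of s in one of finitely many proper subspaces. We assume general position throughout.

Call s *good* if, for every ω ∈ W, fewer than t indices satisfy $|\omega_i-s_i|\le\eta$.

**Lemma 1.** *The vector s is good with probability at least $1-n^{-r}$.*

**Proof.** Fix a set T of t indices. Among the coordinate functions on W indexed by T, choose a basis J of their span with maximum volume. Then |J| ≤ r. By Cramer's rule,

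$$\omega_i=\sum_{j\in J}\kappa_{ij}\omega_j\quad(\omega\in W,\ i\in T),\qquad|\kappa_{ij}|\le1 .$$

If some ω ∈ W is within η of s on all of T, then

$$\Big|s_i-\sum_{j\in J}\kappa_{ij}s_j\Big|\le(r+1)\eta\qquad(i\in T\setminus J).$$

Given $s_J$, these events are independent, and each has probability at most 2(r + 1)η = t/(6n). Summing over T bounds the probability of failure by

$$(3n/t)^t\,\big(t/(6n)\big)^{t-r}=(3n/t)^r\,2^{-(t-r)}\le n^{-r}.\qquad\blacksquare$$

Fix N. Call β ⊆ N *admissible* if some ω ∈ W has $\omega_i\ge s_i$ on β and $\omega_i\le s_i$ on N ∖ β. The next lemma is the sampling bound of Clarkson and Shor [4]. We include a proof of the form we need.

**Lemma 2.** *There are $O(n^r)$ admissible sets. For any $\beta_0\subseteq N$, only O(Q) of them differ from $\beta_0$ in at most 2t indices.*

**Proof.** Work in the projection of W on the coordinates in N, of dimension d ≤ r. The case d = 0 is trivial. The inequalities of an admissible β define a nonempty polyhedron that contains no line, and so has a vertex. By general position, exactly d of the equations $\omega_i=s_i$ hold there. The vertex thus determines β up to $2^d$ choices, which gives the first assertion.

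If β differs from $\beta_0$ in at most 2t indices, its vertex violates at most 2t of the inequalities of $\beta_0$. Keep each inequality of $\beta_0$ independently with probability 1/(2t). The point in question is a vertex of the resulting polyhedron with probability at least

$$(2t)^{-d}\big(1-1/(2t)\big)^{2t}\ge(2t)^{-d}/4 .$$

By the upper bound theorem [11], a polyhedron in $\mathbb R^d$ defined by j inequalities has $O((1+j)^{\lfloor d/2\rfloor})$ vertices. The sampled polyhedron therefore has $O((n/t)^{\lfloor d/2\rfloor})$ vertices in expectation. Hence the number of points in question is $O(n^{\lfloor d/2\rfloor}t^{\lceil d/2\rceil})=O(Q)$. ∎

**Proof of the theorem.** We proceed in five steps.

*1. Windows.* Every pivot takes place at a positive value of λ. (During a release, λ denotes the value held fixed.) For the basis being left, let β be the set of i ∈ N with $x_i$ basic. From (1),

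$$(x_i-u_i)/\lambda=\omega_i-s_i\quad(i\in N),\qquad\text{where }\ \omega=-(q+LL^Tx+A^Ty)/\lambda\in W .$$

Thus β is admissible. If s is good, it also follows that

$$\text{fewer than }t\text{ indices }i\in\beta\text{ have }x_i\le\eta\lambda . \tag{4}$$

Let x(p) be the optimal solution for the linear term q + p, and put $x^*=x(0)$. Adding the variational inequalities for p and p′, and using that F − I is positive semidefinite, gives

$$\|x(p)-x(p')\|^2\le(p-p')^T\big(x(p')-x(p)\big). \tag{5}$$

In particular, $\|x(p)-x(p')\|\le\|p-p'\|$.

Suppose that j passes the test at $p=\lambda s^N$. Every later p′ satisfies 0 ≤ p′ ≤ p, so $\|p-p'\|\le2\sqrt n\lambda$ and $x_j(p')\ge\sqrt n\lambda>0$. Released variables therefore stay basic. Consequently N and β determine the basis up to the $2^m$ choices of basic y-variables.

No basis repeats within a run. By Lemma 2, each run has $O(n^r)$ pivots. By Lemma 1, vectors s that are not good contribute only O(n) to the expected total. From now on, let s be good.

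Call a set of pivots from one run a *window* if all their sets β differ from one fixed set in at most 2t indices. By Lemma 2, a window contains O(Q) pivots.

A set of pivots from one run is a window whenever any two of them satisfy

$$\|x-x'\|\le\eta\min(\lambda,\lambda'). \tag{6}$$

Indeed, i ∈ β ∖ β′ implies $x_i'=0$, and hence $x_i\le\eta\lambda$. By (4) there are fewer than t such indices, and the same holds for β′ ∖ β.

*2. Proof of (b).* In a single run, x traces a curve of length at most $2\sqrt n\lambda$ over the interval [λ, 2λ]. By (6), the pivots in this interval fall into at most $1+2\sqrt n/\eta=O(n^{3/2})$ windows.

Now let the data be rational. The first pivot occurs at $\lambda\le2^{O(\mathcal L)}$. Every pivot occurs at the absolute value of a nonzero constant entry divided by a parametric entry. By Cramer's rule in the original units, the former is at least $2^{-O(\mathcal L)}$ and the latter at most $2^{O(\mathcal L)}$. Hence $O(\mathcal L)$ intervals [λ, 2λ] contain all the pivots. This proves (b).

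For (a), it remains to cover all pivots by $O(n^2)$ windows.

*3. Releases.* During a release, λ is fixed and x traces a curve of length at most 2λ. By (6), all releases together need at most $n(1+2/\eta)=O(n^2)$ windows.

*4. An estimate for descents.* Descents that are interrupted immediately have no pivots, and we ignore them. Throughout any other descent, $x_i\le3\sqrt n\lambda$ for i ∈ N. By (5), this gives

$$x_i^*\le5\sqrt n\,\lambda\qquad(i\in N). \tag{7}$$

Define $G(\lambda)=\sum_{i\in N}s_i(x_i^*-x_i)$. By (5), $\|x^*-x\|^2\le\lambda G$, so G ≥ 0. Let $J=\{i\in N:x_i^*>\lambda\}$. Since x ≥ 0 and $s_i\le2$,

$$G\le2\sqrt{|J|\lambda G}+2\sum_{i\in N\setminus J}x_i^*\le\frac G2+2|J|\lambda+2\sum_{i\in N\setminus J}x_i^* .$$

Therefore

$$0\le G(\lambda)\le4\sum_{i\in N}\min(x_i^*,\lambda). \tag{8}$$

For each integer a, let $I_a=[2^a,2^{a+1})$ and

$$D_a=\sum_{i:\ x_i^*\le10\sqrt n\,2^a}\min(2^{-a}x_i^*,\,2).$$

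By (7) and (8), $G\le4\cdot2^aD_a$ on the part of any descent that lies in $I_a$. Each index contributes to $\sum_aD_a$ only O(log n) terms equal to 2 and a geometric tail. Hence

$$\sum_aD_a=O(n\log n). \tag{9}$$

*5. Covering the descents.* Call $I_a$ *quiet* if $D_a\le\eta/2$, and *busy* otherwise. In a quiet interval, (7) gives $\sum_{i\in N}x_i^*\le\eta2^a/2$. Since G ≥ 0,

$$\sum_{i\in N}x_i\le\sum_{i\in N}s_ix_i\le\sum_{i\in N}s_ix_i^*\le\eta\lambda .$$

By (4), |β| < t. Thus all the pivots of one descent that occur in quiet intervals form a single window, centered at the empty set. This accounts for at most n + 1 windows, however many quiet intervals there are.

If $I_a$ is busy, some index satisfies $\eta/(2n)<2^{-a}x_i^*\le10\sqrt n$. Each index does so for O(log n) values of a, so there are O(n log n) busy intervals. Let $n_a$ be the number of descents that meet $I_a$. All but at most one of them start in $I_a$, and therefore

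$$\sum_{a\ \mathrm{busy}}n_a=O(n\log n). \tag{10}$$

Within a descent, (5) reads $\|\Delta x\|^2\le\Delta\lambda\,\Delta G$. By the Cauchy–Schwarz inequality, the curve traced by x for $\lambda_1\le\lambda\le\lambda_2$ has length at most

$$\sqrt{(\lambda_2-\lambda_1)\big(G(\lambda_2)-G(\lambda_1)\big)}.$$

The $n_a$ parts of descents in $I_a$ have λ-lengths that sum to at most $2^a$. Applying Cauchy–Schwarz once more, their curves have total length at most

$$2^a\sqrt{4n_aD_a}\le2^a(n_a+D_a).$$

Cut these curves into arcs of length at most $\eta2^a$. By (6), this yields at most $n_a+(n_a+D_a)/\eta$ windows. By (9) and (10), the sum over the busy intervals is $O(n\log n/\eta)=O(n^2)$.

All pivots are thus covered by $O(n^2)$ windows of O(Q) pivots each, which proves (a). ∎

## REFERENCES

[1] N. Amenta and G. M. Ziegler, "Deformed Products and Maximal Shadows of Polytopes," Contemporary Mathematics 223, 57–90 (1999).

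[2] E. Bach, A. E. Black, S. Huiberts and S. Kafer, "Beyond Smoothed Analysis: Analyzing the Simplex Method by-the-book," arXiv:2510.21613 (2025).

[3] Y.-Y. Chang and R. W. Cottle, "Least-Index Resolution of Degeneracy in Quadratic Programming," Mathematical Programming 18, 127–137 (1980).

[4] K. L. Clarkson and P. W. Shor, "Applications of Random Sampling in Computational Geometry, II," Discrete and Computational Geometry 4, 387–421 (1989).

[5] Y. Fathi, "Computational Complexity of LCPs Associated with Positive Definite Symmetric Matrices," Mathematical Programming 17, 335–344 (1979).

[6] B. Gärtner, M. Jaggi and C. Maria, "An Exponential Lower Bound on the Complexity of Regularization Paths," Journal of Computational Geometry 3, 168–195 (2012).

[7] S. Han, X. Zhang and J.-S. Pang, "On the Number of Pivots of Dantzig's Simplex Methods for Linear and Convex Quadratic Programs," Optimization Online (2023).

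[8] J. A. Kelner and D. A. Spielman, "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming," Proceedings of the 38th ACM Symposium on Theory of Computing, 51–60 (2006).

[9] E. Klafszky and T. Terlaky, "Some Generalizations of the Criss-Cross Method for Quadratic Programming," Optimization 24, 127–139 (1992).

[10] Y. Li and Y. Singer, "The Well Tempered Lasso," arXiv:1806.03190 (2018).

[11] P. McMullen, "The Maximum Numbers of Faces of a Convex Polytope," Mathematika 17, 179–184 (1970).

[12] N. Megiddo and A. Tamir, "Linear Time Algorithms for Some Separable Quadratic Programming Problems," Operations Research Letters 13, 203–211 (1993).

[13] K. G. Murty, "Note on a Bard-Type Scheme for Solving the Complementarity Problem," Opsearch 11, 123–130 (1974).

[14] J.-S. Pang, "A Parametric Linear Complementarity Technique for Optimal Portfolio Selection with a Risk-Free Asset," Management Sciences Research Report 428, Carnegie-Mellon University (1979).

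[15] J.-S. Pang and R. Chandrasekaran, "Linear Complementarity Problems Solvable by a Polynomially Bounded Pivoting Algorithm," Mathematical Programming Study 25, 13–27 (1985).

[16] T. Schmelzer, "cvxcla: An Operator-Based Critical Line Algorithm for the Exact Mean-Variance Frontier," arXiv:2612.22982 (2026).

[17] É. Tardos, "A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs," Operations Research 34, 250–256 (1986).

[18] M. Telgarsky, "Representation Benefits of Deep Feedforward Networks," arXiv:1509.08101 (2015).
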